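# Simulating complete trajectories of linear dynamical systems from missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable Gaussian linear dynamical system in dimension $n$, with unknown transition matrix and noise covariance, of which only some entries are recorded. Suppose every pair of coordinates is recorded together at least $\nu$ times at each of the lags 0 and 1. If $\nu$ exceeds $n$ by a polylogarithmic factor, a polynomial-time algorithm turns the data into a *complete* trajectory of the same system, of length $\nu/\mathrm{polylog}$, with small total variation error. Guarantees for complete data therefore carry over to missing data, whatever the structure of the system or the statistical task. More generally, above this threshold one observation pattern can simulate any other with sufficiently smaller pair counts. When entries are sampled with a small probability $p$ over $T$ steps, both the length $p^2T$ and the threshold $p^2T\approx n$ are optimal up to logarithms.

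## 1 Introduction

Let $x_1,\dots,x_T\in\mathbb R^n$ be generated by the linear dynamical system (LDS)
$$x_{t+1}=Ax_t+\eta_{t+1},\qquad x_0=0,\qquad \eta_t\overset{\text{iid}}{\sim}\mathcal N(0,Q),\tag{1.1}$$
with $A$ and $Q$ unknown. For a fully recorded trajectory there is a large finite-sample theory, covering unstructured, sparse and convexly constrained matrices (Simchowitz et al., 2018; Basu and Michailidis, 2015; Tyagi and Efimov, 2024).

With missing entries, this theory has been rebuilt one problem at a time. Most recently, Ruwanpathirana, Tyagi and Wang (2026) treated convex constraints when each entry is seen with probability $p$. They use a nonconvex bias-corrected objective. Their error bound scales as $p^{-2}$, while their experiments suggest an exponent close to 1.

**Our setting.** We ask whether this rebuilding is necessary. Can incomplete data be converted into a shorter complete trajectory with the correct law, without knowing the system?

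The obvious methods do not achieve this. A transition is fully observed with probability only $p^{2n}$. Simulating from a fitted model is justified by the usual argument only when the fit is accurate in Frobenius norm, which takes $p^2T\gg n^2$ for an unstructured matrix. We show that conversion is already possible when $p^2T$ is nearly linear in $n$.

### 1.1 Our contributions

1. Theorem 1 converts data on one observation pattern into data on another. The patterns are arbitrary and enter only through their pair counts. In particular, it produces complete trajectories even if no three coordinates are ever observed at the same time.
2. Theorem 2 shows that the length of the complete trajectory is optimal up to logarithms for every pattern. It also shows that, for small $p$ and $p^2T\ll n$, not even one complete transition can be simulated accurately.
3. Section 4 determines, above this threshold, when one sampling rate can simulate another. It also gives consequences for structured estimation, inference and independent samples.

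We require Gaussian noise, strict stability and a pattern independent of the states. The logarithmic factors are not optimized, and the algorithm is not proposed as a practical method.

### 1.2 Related work

**Estimation with missing observations.** Bias-corrected estimators were analyzed by Loh and Wainwright (2012) for regression and by Jalali and Willett (2018) for sparse LDSs. Dalle and De Castro (2022) proved matching upper and lower bounds with dependence $1/p$ for sparse transition matrices. These results, like those of Ruwanpathirana et al., each concern one loss and one kind of structure.

**Reductions between statistical models.** Wishart and Wigner matrices are close in total variation for $N\gg d^3$ complete samples in dimension $d$ (Bubeck et al., 2016). Bresler and Harbuzova (2025) reduce sparse spiked covariance to spiked Wigner models for $N\gg d^2$, and at parts of the computational threshold for $N\gg d$. Sample amplification (Axelrod et al., 2022) shows that generating data can be easier than learning. All these works start from complete samples. To our knowledge, no earlier reduction removes missingness in the regime considered here.

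**Other related works.** We use Gaussian cloning (Brennan, Bresler and Huleihel, 2018), and the fact that averaging consecutive Langevin iterates is exact for Gaussian targets (Leimkuhler and Matthews, 2013). The pairing of Gaussian smoothing with a transport inequality is standard in the analysis of sampling algorithms. Our lower bounds use Cramér–Rao-type score identities.

## 2 Problem setup and preliminaries

### 2.1 Notation

We write $\|\cdot\|_2$ for operator norms and $\|\cdot\|_F$ for Frobenius norms. The symbols $\mathrm{TV}$, $\mathrm{KL}$ and $\mathcal W_2$ denote total variation, relative entropy and quadratic Wasserstein distance. The letters $g,G$ denote fresh standard Gaussian vectors of the relevant Euclidean space, and $w(\mathcal S)=\mathbb E\sup_{a\in\mathcal S}\langle a,g\rangle$. Positive absolute constants $c,C$ can change between occurrences.

Algorithms use real arithmetic, matrix square roots and Gaussian random variables.

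### 2.2 Problem setup

For $J\ge2$, let
$$\mathcal P_J=\Big\{(A,Q):\ \sum_{k\ge0}\|A^k\|_2\le J,\quad J^{-1}I\preceq Q\preceq JI\Big\}.$$
A *pattern* is a set $\Omega\subseteq[T]\times[n]$, where $T\ge2$. The data are $\Omega$ and $x_\Omega=(x_{t,i})_{(t,i)\in\Omega}$. Its *pair counts* and *effective length* are
$$N_\Omega(h,i,j)=\#\{t:(t+h,i)\in\Omega,\ (t,j)\in\Omega\},\qquad \nu(\Omega)=\min_{h\in\{0,1\}}\min_{i,j}N_\Omega(h,i,j).$$
Patterns may be random, independently of the states. The Bernoulli pattern $\mathsf B(p,T)$ contains each entry independently with probability $p$.

**Definition 1.** The pattern $\Omega$ *$\delta$-simulates* $\Omega'$ if there is one randomized map that, for every $(A,Q)\in\mathcal P_J$, sends $(\Omega,x_\Omega)$ to a law within total variation $\delta$ of the law of $(\Omega',x_{\Omega'})$.

The output is a new trajectory from the same system. It need not agree with the input on the observed entries.

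### 2.3 Preliminaries

Let $\theta$ be a point of a Euclidean space $\mathcal H$. An *observation of $\theta$ with precision $\kappa$* is a draw $y\sim\mathcal N(\theta,\kappa^{-1}I)$. Two operations require no knowledge of $\theta$.

- **Linear maps.** If $\|L\|_2^2\le\kappa/\kappa'$, then $Ly+(I/\kappa'-LL^*/\kappa)^{1/2}g$ observes $L\theta$ with precision $\kappa'$.
- **Cloning.** Draw independent $\xi_1,\dots,\xi_r\sim\mathcal N(0,\kappa^{-1}I)$ with average $\bar\xi$, and put $y_j=y+\xi_j-\bar\xi$. If $y$ has precision $r\kappa$, the $y_j$ are independent observations with precision $\kappa$.

### 2.4 Main results

Throughout, $\delta\in(0,1/2)$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\Lambda=(J\log(nT/\delta))^C$. Let $\Omega,\Omega'$ be fixed patterns and $\nu=\nu(\Omega)$. Suppose that $\nu\ge\Lambda n$ and*
$$\Lambda\,N_{\Omega'}(h,i,j)\le N_\Omega(h,i,j)+\nu\qquad\text{for all }0\le h\le\Lambda,\quad i,j\in[n].\tag{2.1}$$
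*Then $\Omega$ $\delta$-simulates $\Omega'$ in time polynomial in $n$ and $T$. In particular, if $\nu\ge\Lambda n$, then $\Omega$ $\delta$-simulates a complete trajectory of length $\lfloor\nu/\Lambda\rfloor$.*

**Remark 1.** Take any estimator, test or confidence set that succeeds with probability $1-\beta$ on a complete trajectory of length $\lfloor\nu/\Lambda\rfloor$, over any subset of $\mathcal P_J$. Composed with Theorem 1, it succeeds with probability $1-\beta-\delta$ on $x_\Omega$. Polynomial running time is preserved, and no sampling probabilities need to be known.

The converse applies to all randomized maps, efficient or not. It concerns the accuracy $\delta\le c/T$, which Theorem 1 reaches at polylogarithmic cost.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for $\delta\le c/T$.*

*(a) If $\Omega$ $\delta$-simulates $\Omega'$, then for $h\in\{0,1\}$ and all $i,j$,*
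$$\mathbb E\sqrt{N_{\Omega'}(h,i,j)}\le C\,\mathbb E\sqrt{N_\Omega(h,i,j)}+\tfrac12 .$$
*In particular, a complete trajectory simulated from a fixed pattern has length at most $1+4C^2\nu(\Omega)$.*

*(b) Let $p\le c$ and $n\ge C$. If $\mathsf B(p,T)$ $\delta$-simulates a complete trajectory of length two, then $p^2T\ge cn$.*

The main step towards Theorem 1 concerns independent vectors.

**Theorem 3.** *Let $X_1,\dots,X_N$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, with unknown $0\preceq\Sigma\preceq I$. Suppose $X_t$ is seen on a fixed set $S_t\subseteq[d]$, and put $N_{ij}=\#\{t:i,j\in S_t\}$. Let $\ell\ge C_0\log(2dN/\delta)$ for a large absolute constant $C_0$, and assume $\min_{i,j}N_{ij}\ge Cd\ell^9$.*

*Then a polynomial-time algorithm outputs, up to total variation $\delta$, independent variables*
$$Y_{ij}\sim\mathcal N\big(\Sigma_{ij},\,C\ell^4/N_{ij}\big),\qquad i\le j.$$

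## 3 Proofs of main results

We outline the arguments here. Complete proofs are in the appendices.

### 3.1 Proof sketch of Theorem 3

Stack the observed entries into $x\sim\mathcal N(0,D)$, where $D$ is linear in $\Sigma$. First pretend that a Gaussian observation of $\Sigma$ is already available.

1. Use it to generate noise with covariance $I-\lambda^2D$, for a small $\lambda$. Adding this noise to $\lambda x$ gives a standard Gaussian vector $u$.
2. Given $u$, the vector $x$ is Gaussian with mean $\lambda Du$. This mean is exactly linear in $\Sigma$, whatever the pattern. Least squares, followed by two corrections of the noise covariance, gives a new Gaussian observation of $\Sigma$.
3. This consumes precision of order $\lambda^4$, up to logarithms, and produces precision of order $\lambda^2$. The surplus lets us add noise to the input and still preserve the target law.
4. The added noise makes the map a contraction towards that law in $\mathcal W_2$. We can therefore start from the zero matrix and iterate on fresh data, so no initial observation is needed.

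### 3.2 Proof sketch of Theorem 1

Well-separated time windows are nearly independent, so Theorem 3 gives an observation of the covariance of two consecutive states. An observation of a positive definite matrix can be converted into one of its inverse. By the Markov property, this gives observations of the covariances at all relevant lags. From these we sample the Gaussian vector $x_{\Omega'}$.

## 4 Corollaries of main results

In this section the constant in $\Lambda$ may be enlarged.

### 4.1 Bernoulli sampling

**Corollary 1.** *Let $T=\max(T_1,T_2)$. The pattern $\mathsf B(p,T_1)$ $\delta$-simulates $\mathsf B(q,T_2)$ in polynomial time if*
$$p^2T_1\ge\Lambda(n+q^2T_2)\qquad\text{and}\qquad pT_1\ge\Lambda\,qT_2 .$$
*Conversely, if $\delta\le c/T$ and $q^2T_2\ge C$, simulation requires $p^2T_1\ge cq^2T_2$ and $pT_1\ge cqT_2$.*

*Proof.* In $\mathsf B(q,T_2)$, the counts with $h=0$, $i=j$ have mean $qT_2$. All others have mean $q^2(T_2-h)_+$. Each count is a sum of at most two binomial variables, and the same holds for the source pattern. Apply Chernoff's bound and Theorem 1, then Theorem 2(a) for the converse. ∎

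### 4.2 Structured estimation and inference

**Corollary 2.** *Let $Q=I$, $\nu\ge\Lambda n$ and $\sigma^2=\Lambda/\nu$. From $x_\Omega$ one can compute in polynomial time a matrix $Y$ whose law is within $\delta$ of that of $A+\sigma G$.*

*Let $\mathcal K$ be closed and convex, and fix $B\in\mathcal K$. Let $\mathcal C_B$ be the intersection of the tangent cone at $B$ with the unit Frobenius ball. With probability at least $1-2\delta$, the projection $\widehat A$ of $Y$ onto $\mathcal K$ satisfies*
$$\|\widehat A-A\|_F^2\le\|B-A\|_F^2+\sigma^2\Big(w(\mathcal C_B)+\sqrt{2\log(1/\delta)}\Big)^2.$$

*Proof.* Step 2 of Appendix C and Lemma 5 give $r\ge4\nu/\Lambda$ independent stationary pairs $(a_s,Aa_s+g_s)$, with $r\ge C(n+\log(1/\delta))$. Since $\mathrm{Cov}(a_s)\succeq I$, the matrix $Z=\sum_sa_sa_s^\top$ satisfies $Z\succeq rI/4$ except with probability $\delta/2$. Given the $a_s$, the least-squares error has independent $\mathcal N(0,Z^{-1})$ rows. Adding independent $\mathcal N(0,\sigma^2I-Z^{-1})$ rows gives $Y$.

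The rest is the argument of Bellec (2018). The projection inequality yields
$$\|\widehat A-A\|_F^2-\|B-A\|_F^2\le2\sigma\langle G,\widehat A-B\rangle-\|\widehat A-B\|_F^2\le\sigma^2\Big(\sup_{V\in\mathcal C_B}\langle G,V\rangle\Big)^2,$$
and Gaussian concentration finishes the proof. ∎

**Remark 2.** Under Bernoulli sampling, $\sigma$ is $1/(p\sqrt T)$ up to a factor of order $\sqrt\Lambda$, and no $\gamma_1$ functional appears. The bound of Ruwanpathirana et al. has better logarithmic factors and powers of $J$. It also covers subgaussian noise and, for small cones, shorter trajectories.

Up to total variation $\delta$, the matrix $Y$ also gives independent exact $p$-values for all $n^2$ hypotheses $A_{ij}=0$, with no sparsity assumption.

### 4.3 Independent samples

**Corollary 3.** *In the setting of Theorem 3, suppose also that $\Sigma\succeq J^{-1}I$. Let $S'_1,\dots,S'_N$ have pair counts $N'_{ij}$. If $N_{ij}\ge(J\ell)^C(d+N'_{ij})$ for all $i,j$, then samples on the sets $S'_t$ can be simulated within $\delta$ in polynomial time.*

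*Proof.* Regard the output of Theorem 3 as an observation of precision one in the corresponding weighted norm. The map $\Delta\mapsto\mathrm{blkdiag}(\Delta_{S'_tS'_t})$ has cost, in the sense of Appendix A, at most $C\ell^4\max_{i,j}(d+N'_{ij})/N_{ij}$. Clone and apply Lemma 2. ∎

## A Technical tools

In the proofs of Theorem 1 and its corollaries, $\ell=C_0\log(JnT/\delta)$. All dimensions are polynomial in the problem parameters and $\ell$. A quantity is *negligible* if it is at most $e^{-c\ell}$ times such a polynomial, and $\varepsilon$ denotes negligible quantities. The other constants do not depend on $C_0$. Choosing $C_0$ last therefore makes the total error smaller than $\delta$.

Call $z$ *$s$-subgaussian* if $\mathbb Ee^{\langle a,z\rangle}\le e^{s\|a\|^2/2}$ for all $a$. We use four known results.

**(T1)** For $d_1\times d_2$ matrices $L_i$, let $v$ be the larger of $\|\sum L_i^*L_i\|_2$ and $\|\sum L_iL_i^*\|_2$. Then $\mathbb E\|\sum g_iL_i\|_2\le\sqrt{2v\log(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1).

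**(T2)** Consider independent positive semidefinite $d\times d$ matrices of norm at most $b$, whose expectations sum to at least $\mu I$. Their sum is at least $\mu I/2$ except with probability $de^{-\mu/(8b)}$ (Tropp, 2015, Theorem 5.1.1).

**(T3)** If $z$ is $s$-subgaussian and $0\in\mathcal S$, then with probability at least $1-2e^{-\ell}$,
$$\sup_{a\in\mathcal S}\langle a,z\rangle\le C\sqrt s\,\Big(w(\mathcal S)+\sqrt\ell\,\sup_{a\in\mathcal S}\|a\|\Big)$$
(Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

**(T4)** If $\pi=\mathcal N(\theta,\kappa^{-1}I)$, then $\mathcal W_2^2(\mu,\pi)\le2\kappa^{-1}\mathrm{KL}(\mu\|\pi)$ (Talagrand, 1996). Also, joint convexity of relative entropy gives
$$\mathrm{KL}\big(\mu*\mathcal N(0,sI)\,\big\|\,\pi*\mathcal N(0,sI)\big)\le\mathcal W_2^2(\mu,\pi)/(2s).$$

### A.1 Queries

Let $B$ be an affine matrix-valued map on $\mathcal H$, with linear part $\dot B$. For a vector $z$, put $L_z\Delta=\dot B(\Delta)z$.

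A *query of $B$ at $z$* consumes one unused copy $y_j\in\mathcal H$ of nominal precision $\kappa$, and returns
$$B(y_j)z+(I-L_zL_z^*/\kappa)^{1/2}g.$$
If $\|L_z\|_2^2>\kappa$, the query *overflows* and the algorithm aborts. For the analysis, an *ideal run* instead answers an overflowing query by $B(\theta)z+g$, using the true $\theta$.

Copies are *genuine* if they are independent observations of $\theta$ with precision $\kappa$, independent of all other inputs. In an ideal run with genuine copies, every answer has conditional law $\mathcal N(B(\theta)z,I)$ given the past.

Define the *cost* of $B$ by
$$\mathfrak c(B)=\max\Big\{\sup_{\|\Delta\|_{\mathcal H}\le1}\|\dot B(\Delta)\|_F^2,\ \ \big\|\mathbb E\,\dot B(G)\dot B(G)^\top\big\|_2\Big\}.$$

**Lemma 1.** *If $z$ is $s$-subgaussian, then $\|L_z\|_2^2\le Cs\ell\,\mathfrak c(B)$ except with negligible probability.*

*Proof.* We have $\|L_z\|_2=\sup_{a\in\mathcal S}\langle a,z\rangle$, where
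$$\mathcal S=\{\dot B(\Delta)^\top b:\|\Delta\|_{\mathcal H}\le1,\ \|b\|\le1\}.$$
This set has radius at most $\sqrt{\mathfrak c(B)}$. For the standard basis $(e_i)$, the operator $\sum L_{e_i}^*L_{e_i}$ has quadratic form $\|\dot B(\Delta)\|_F^2$, and $\sum L_{e_i}L_{e_i}^*=\mathbb E\dot B(G)\dot B(G)^\top$. So (T1) gives $w(\mathcal S)\le C\sqrt{\ell\,\mathfrak c(B)}$. Apply (T3). ∎

### A.2 Sampling with an unknown covariance

Let $V$ be an affine map into symmetric matrices, with $2\alpha I\preceq V(\theta)\preceq I$. Put $B=V-\alpha I$ and $k=\lceil\ell/\alpha\rceil$. The procedure $\mathrm{Sample}(V)$ makes $k+2$ queries.

1. Set $z_0=0$. For $0\le j\le k$, let $z_{j+1}$ be the answer to a query of $I-B$ at $z_j$.
2. Set $\bar z=(z_k+z_{k+1})/\sqrt2$.
3. Query $B$ at $\bar z/\sqrt\alpha$, and return $\sqrt\alpha$ times the answer.

**Lemma 2.** *(a) In an ideal run with genuine copies, the output law is at most $(1+\varepsilon)\,\mathcal N(0,V(\theta))$ as a measure.*

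*(b) Suppose $\kappa\ge C\ell^2\alpha^{-2}\mathfrak c(V)$. Suppose also that the copies are either genuine, or fixed points with $\alpha I\preceq V(y_j)\preceq2I$. Then overflow has negligible probability. Off that event, the output agrees with a $C\ell/\alpha$-subgaussian vector.*

*(c) With genuine copies of this precision, running steps 1–2 with $B=V$ samples $\mathcal N(0,V(\theta)^{-1})$ up to negligible total variation.*

*Proof.* For (a), evaluate $B$ at $\theta$ and put $M=I-B$, so that $0\preceq M\preceq(1-\alpha)I$. All iterates are centered Gaussian, and $\mathrm{Cov}(z_k)=(I-M^{2k})(I-M^2)^{-1}$. Since $\sqrt2\,\bar z=(I+M)z_k+g$,
$$\mathrm{Cov}(\bar z)=(I-E)B^{-1},\qquad E=\tfrac12(I+M)M^{2k},\qquad 0\preceq E\preceq e^{-2\ell}I.$$
The output covariance $(I-E)B+\alpha I$ lies between $(1-e^{-2\ell})V(\theta)$ and $V(\theta)$. In dimension $d'$ the density ratio is therefore at most $(1-e^{-2\ell})^{-d'/2}$.

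For (b), each step has the form $z_{j+1}=M_jz_j+\xi_j$. Here $M_j$ is deterministic with $\|M_j\|_2\le1$, and $\xi_j$ is conditionally centered Gaussian with covariance at most $I$. For genuine copies this describes the ideal run. For fixed copies, continue the process through any overflow by taking $\xi_j=0$.

By induction $z_j$ is $j$-subgaussian. Hence all query vectors are $C\ell/\alpha^2$-subgaussian, and the output is $C\ell/\alpha$-subgaussian. Lemma 1 and a union bound control overflow.

Part (c) follows from the formula for $\mathrm{Cov}(\bar z)$ and the same overflow bound. ∎

## B Proof of Theorem 3

### B.1 One round

Assign the samples independently and uniformly to $R=\lceil\ell\rceil+1$ groups. Except with negligible probability, every group has all its pair counts in $[N_{ij}/(2R),\,2N_{ij}/R]$. Fix such an assignment.

Let $\mathcal H$ be the space of symmetric matrices with norm
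$$\|\Delta\|_{\mathcal H}^2=\frac1R\sum_{i,j}N_{ij}\Delta_{ij}^2,\qquad\text{and put}\qquad m=\frac{\min_{i,j}N_{ij}}R\ge Cd\ell^8 .$$
For a given group, let $\mathcal D(\Delta)=\mathrm{blkdiag}(\Delta_{S_tS_t})$, with $t$ ranging over the group. Its stacked data are $x\sim\mathcal N(0,D)$, where $D=\mathcal D(\Sigma)$. We have
$$\tfrac12\|\Delta\|_{\mathcal H}^2\le\|\mathcal D(\Delta)\|_F^2\le2\|\Delta\|_{\mathcal H}^2,\qquad\|\mathcal D(\Delta)\|_2\le\|\Delta\|_2,\qquad\mathbb E\,\mathcal D(G)^2\preceq\frac dmI.\tag{B.1}$$
The last bound holds because the upper triangular entries of $G$ are independent with variances at most $1/m$.

Set $\lambda^2=c_1\ell^{-3}\le1/12$, for a small constant $c_1$ chosen below. Set also
$$\kappa_+=\frac{\lambda^2}{112},\qquad r=2\lceil8\ell\rceil+5,\qquad\kappa=\frac{\kappa_+}{5r},\qquad\pi=\mathcal N(\Sigma,\kappa_+^{-1}I_{\mathcal H}).$$
The entries under $\pi$ are independent, with variances $O(\ell^4/N_{ij})$. Since noise can be added, it suffices to sample from $\pi$.

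**Algorithm 1** (input: $y\in\mathcal H$ and the data $x$ of an unused group). Both calls of Sample use $\alpha=1/8$.

1. Put $\tilde y=y+2\kappa_+^{-1/2}G$. Clone $\tilde y$ into $r$ copies of nominal precision $\kappa$.
2. Draw $\zeta=\mathrm{Sample}(\frac12I-\lambda^2\mathcal D)$, and put $u=\lambda x+\zeta+g/\sqrt2$.
3. Define $L\Delta=\mathcal D(\Delta)u$. Abort unless $L^*L\succeq I/16$. Put $W=\frac14(L^*L)^{-1}L^*$.
4. Let $\xi_1$ be the answer to a query of $\lambda W\mathcal D$ at a standard Gaussian vector. Draw $\xi_2=\mathrm{Sample}(\frac12I-\frac1{12}W\mathcal DW^*)$.
5. Return $\dfrac4\lambda\big(Wx+\xi_1+\sqrt{12}\,\xi_2\big)$.

Note that $\|W\|_2\le1$ and $WL=I/4$. An aborted round returns zero.

The *ideal round* uses ideal queries, and returns a fresh draw from $\pi$ if the test in step 3 fails. It is a Markov kernel from $\tilde y$ to the output.

**Lemma 3.** *If $y\sim\pi$, the output law of the ideal round is at most $(1+\varepsilon)\pi$.*

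*Proof.* Here $\tilde y$ has precision $\kappa_+/5=r\kappa$, so the copies are genuine. Suppose first that both calls of Sample are exact. Then $\mathrm{Cov}(u)=I$ and $\mathrm{Cov}(x,u)=\lambda D$, so
$$x\mid u\ \sim\ \mathcal N(\lambda L\Sigma,\ D-\lambda^2D^2).$$
The test in step 3 and the matrix $W$ depend only on $u$. Step 4 uses new copies. So, given a value of $u$ that passes the test, the three summands in step 5 are independent Gaussians. Their sum has mean $\lambda\Sigma/4$ and covariance
$$W(D-\lambda^2D^2)W^*+\big(I+\lambda^2WD^2W^*\big)+\big(6I-WDW^*\big)=7I.$$
The output thus has conditional law $\pi$. If $u$ fails the test, this holds by definition.

By Lemma 2(a), the actual conditional laws of $\zeta$ and $\xi_2$ are each at most $1+\varepsilon$ times the exact ones. ∎

The next lemma allows inputs whose law is far from $\pi$.

**Lemma 4.** *Uniformly over fixed inputs with $\|y\|_2\le2$, Algorithm 1 aborts with negligible probability.*

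*Proof.* We discard events of negligible probability as we go. Note that $\kappa\asymp c_1\ell^{-4}$.

*The copies.* Each $y_j-y$ is centered Gaussian with covariance at most $\kappa^{-1}I_{\mathcal H}$. Since $\|\Delta\|_F^2\le\|\Delta\|_{\mathcal H}^2/m$, a net argument gives
$$\|y_j-y\|_2\le C\sqrt{(d+\ell)/(\kappa m)}\le1.$$
Condition on all the copies, which now satisfy $\|y_j\|_2\le3$. Both maps passed to Sample take values between $I/4$ and $3I/4$ at these points. So the fixed-copy case of Lemma 2(b) applies.

*Step 2.* By (B.1), the cost is at most $2\lambda^4$. The required inequality $\kappa\ge C\ell^2\lambda^4=Cc_1^2\ell^{-4}$ holds for small $c_1$. Fix such a $c_1$; the constant in the lower bound on $m$ is chosen afterwards.

By Lemma 2(b), $\zeta$ agrees with a $C\ell$-subgaussian vector. Hence every block satisfies $\|\lambda x_t+\zeta_t\|^2\le Cd\ell^2$.

*Step 3.* Condition on $x$ and $\zeta$, and on $\|g_t\|^2\le Cd\ell$ for every block. The $g_t$ remain independent and symmetric, with covariance at least $I/2$.

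Write $L^*L=\sum_tL_t^*L_t$, where $L_t\Delta=\Delta_{S_tS_t}u_t$. Then
$$\|L_t\|_2^2\le\frac{\|u_t\|^2}m\le\frac{Cd\ell^2}m,\qquad\mathbb E\|L\Delta\|^2\ge\tfrac14\|\mathcal D(\Delta)\|_F^2\ge\tfrac18\|\Delta\|_{\mathcal H}^2.$$
By (T2), the test fails with negligible probability.

*Step 4.* Condition on $u$. Since $\|\frac14(L^*L)^{-1}\|_2\le4$,
$$\|W\mathcal D(\Delta)\|_F^2\le16\|\mathcal D(\Delta)L\|_F^2\le16\max_t\|L_t\|_2^2\ \|\mathcal D(\Delta)\|_F^2\le\frac{Cd\ell^2}m\|\Delta\|_{\mathcal H}^2 .$$
Also $\mathbb E\,W\mathcal D(G)^2W^*\preceq(d/m)I$. Right multiplication by the contraction $W^*$ increases neither part of the cost. So both maps in step 4 have cost at most $Cd\ell^2/m$. Since $\kappa\ge Cd\ell^4/m$, Lemmas 1 and 2(b) show that overflow is negligible. ∎

### B.2 Convergence

Let $\Pi$ be the projection in $\mathcal H$ onto the convex set $\{\|y\|_2\le2\}$. Start from $y=0$, and run Algorithm 1 on the groups in turn, applying $\Pi$ between rounds.

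Let $\mu$ be the input law of a round, and put $\omega=\mathcal W_2(\mu,\pi)$. Let $\mu^+$ and $\pi^+$ be the output laws of the ideal round with inputs $\mu$ and $\pi$. The noise in step 1, (T4) and data processing give $\mathrm{KL}(\mu^+\|\pi^+)\le\kappa_+\omega^2/8$. Lemma 3 gives $d\pi^+/d\pi\le1+\varepsilon$, so
$$\mathrm{KL}(\mu^+\|\pi)\le\kappa_+\omega^2/8+\varepsilon.\tag{B.2}$$
The transport inequality in (T4) now yields $\mathcal W_2(\mu^+,\pi)\le\omega/2+\varepsilon$.

The map $\Pi$ is 1-Lipschitz. Since $\|\Sigma\|_2\le1$,
$$\mathcal W_2^2(\Pi_\#\pi,\pi)\le\mathbb E_\pi\big[\|y-\Sigma\|_{\mathcal H}^2\,\mathbf 1\{\|y-\Sigma\|_2>1\}\big],$$
which is negligible by Cauchy–Schwarz and the net bound above. By Lemma 4, the actual and ideal rounds agree except with negligible probability. Their projected outputs lie in a set of polynomial diameter, so they too are at negligible $\mathcal W_2$ distance.

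The next input law is therefore within $\omega/2+\varepsilon$ of $\pi$. The initial distance is polynomial, so after $R-1$ rounds it is negligible. Return the output of the last round without projecting. By (B.2), Pinsker's inequality and Lemma 4, its law is at negligible total variation distance from $\pi$.

Any feasible point at negligible distance from $\Pi(y)$ serves equally well, and convex programming finds one in polynomial time. ∎

## C Proof of Theorem 1

Write $\mathsf P$ for factors $(J\ell)^C$, where the exponent can change between occurrences but does not depend on the choice of $\Lambda$. Observations of matrices refer to the Frobenius norm unless stated otherwise.

**Lemma 5.** *Let $\Theta$ be a $d\times d$ matrix with $J^{-3}I\preceq\Theta\preceq J^3I$, observed with precision $\kappa\ge\mathsf Pd$. Up to negligible error, one can generate either*

*(i) at least $\kappa/\mathsf P$ independent $\mathcal N(0,\Theta)$ vectors, or*

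*(ii) an observation of $\Theta^{-1}$ with precision $\kappa/\mathsf P$.*

*Proof.* The map $V(\Delta)=J^{-3}I_s\otimes\Delta$ has cost at most $\max(s,d)$, and we may take $\alpha=J^{-6}/2$. After cloning, Lemma 2 gives $s=\lceil\kappa/\mathsf P\rceil$ independent samples with covariance $\Theta$, or with covariance $\Theta^{-1}$. For (ii), rescale the latter and apply Theorem 3 with every $S_t=[d]$. ∎

**Stability bounds.** Some $1\le k\le\lceil2J\rceil$ has $\|A^k\|_2\le1/2$. By submultiplicativity, $\|A^k\|_2\le Je^{-\ell}$ for all $k\ge H:=\lceil CJ\ell\rceil$. We take $\Lambda\ge H$.

The linear map from innovations to states has norm at most $J$, and its inverse has norm at most $1+\|A\|_2\le J$. Hence the covariance of any set of entries has its spectrum in $[J^{-3},J^3]$. By taking limits, the same holds for the stationary process.

Let $\Gamma_0$ be the stationary covariance and $\Gamma_h=A^h\Gamma_0$. Then
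$$\mathrm{Cov}(x_{s+h},x_s)=A^h\big(\Gamma_0-A^s\Gamma_0(A^s)^\top\big).\tag{C.1}$$

**Step 1: independent windows.** Mark each integer in $[H,T]$ independently with probability $1/(4H)$. Keep a marked time if none of the preceding $2H$ integers is marked. Colour the kept times red or blue by fair coins. To a kept time $t$ attach the window $(x_t,\dots,x_{t+H})$, treating entries after time $T$ as unobserved.

Fix a set $U\subseteq\{0,\dots,T\}$ with $|U|\ge\nu$. Some residue class modulo $2H+1$ contains at least $|U|/(6H)$ points of $U\cap[H,T]$. These points are kept with a given colour independently, each with probability at least $1/(16H)$. So, except with negligible probability, $U$ contains at least $c|U|/H^2$ kept times of each colour.

Apply this to every set defining a count $N_\Omega(h,i,j)\ge\nu$ with $h\le H$, and to the lag-zero sets shifted by $-1$. Fix a selection for which all these bounds hold.

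Each window starts at least $H$ steps after time zero or the end of the previous window. Given the last earlier state $v$, its first state has law
$$\mathcal N\big(A^kv,\ \Gamma_0-A^k\Gamma_0(A^k)^\top\big)\qquad\text{for some }k\ge H.$$
The expected relative entropy of this law from $\mathcal N(0,\Gamma_0)$ is negligible. By the chain rule and Pinsker's inequality, we may treat the windows as independent and stationary.

**Step 2: from two states to many.** Apply Theorem 3, after rescaling, to the first two states of the red windows. All pair counts are at least $c\nu/H^2$. This gives an observation of
$$\Sigma=\begin{pmatrix}\Gamma_0&\Gamma_1^\top\\ \Gamma_1&\Gamma_0\end{pmatrix}$$
with precision $\nu/\mathsf P$. Cloning and Lemma 5(ii) give independent observations of $\Sigma^{-1}$ and $\Gamma_0^{-1}$.

Put $F=\Sigma^{-1}-\mathrm{blkdiag}(\Gamma_0^{-1},0)$. Factoring the density of two consecutive states shows that
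$$\binom ab^{\!\top}F\binom ab=(b-Aa)^\top Q^{-1}(b-Aa).$$
Let $\Theta=\mathrm{Cov}(x_1,\dots,x_{2H})$. Its inverse is the matrix of the quadratic form
$$\sum_{t=1}^{2H}\binom{x_{t-1}}{x_t}^{\!\top}F\binom{x_{t-1}}{x_t},\qquad x_0=0.$$
Thus $\Theta^{-1}$ is a known linear function of $(\Sigma^{-1},\Gamma_0^{-1})$, of norm at most $4H$. Applying this map and then Lemma 5(ii) gives an observation of $\Theta$ with precision $\nu/\mathsf P$. Clone it into two.

**Step 3: using the larger counts.** From the first copy, Lemma 5(i) generates at least $\nu/\mathsf P$ independent complete windows distributed as $(x_H,\dots,x_{2H})$. By (C.1), these may be treated as stationary.

Pool them with the blue windows, of which they are independent. The synthetic windows ensure the hypothesis of Theorem 3 in dimension $n(H+1)$. Apply that theorem and retain the first block column. By Step 1, we obtain independent observations of the entries $(\Gamma_h)_{ij}$, for $0\le h\le H$, with precisions
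$$\big(N_\Omega(h,i,j)+\nu\big)/\mathsf P.$$
For $h=0$ we retain only $i\le j$.

**Step 4: generating the new pattern.** Let $\theta=(\Theta,\Gamma_0,\dots,\Gamma_H)$. Weight each scalar coordinate by the precision with which it is observed. The second copy of $\Theta$ and the output of Step 3 then form an observation of $\theta$ with precision one.

Define a symmetric $nT\times nT$ matrix $\mathcal T(\theta)$, linear in $\theta$, by
$$\mathcal T(\theta)_{s+h,s}=\begin{cases}\Theta_{s+h,s},&0\le h\le H,\ s\le H,\\ \Gamma_h,&0\le h\le H,\ s>H,\\ 0,&h>H.\end{cases}$$
By (C.1), it differs negligibly from the covariance of the trajectory. Let $V$ be its principal submatrix on $\Omega'$, divided by $2J^3$. Then $2\alpha I\preceq V(\theta)\preceq I$ with $\alpha=J^{-6}/8$.

We bound the cost of $V$. A coordinate $(\Gamma_h)_{ij}$ occurs at most $2N_{\Omega'}(h,i,j)$ times in $V$, and a coordinate of $\Theta$ at most twice. By (2.1), the first part of the cost is at most $\mathsf P/\Lambda$.

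The matrix $\mathcal T(G)$ has $2H+1$ nonzero block diagonals and $O(H^2)$ distinct blocks. Each block has expected squared norm at most $\mathsf Pn/\nu$. So the second part of the cost is at most
$$\mathbb E\|\mathcal T(G)\|_2^2\le CH^4\,\mathsf Pn/\nu.$$
Altogether $\mathfrak c(V)\le\mathsf P/\Lambda$.

Clone the observation into $\lceil\ell/\alpha\rceil+2$ copies. For a large enough exponent in $\Lambda$, they satisfy the condition of Lemma 2(b). Then $\sqrt{2J^3}\,\mathrm{Sample}(V)$ has the law of $x_{\Omega'}$ up to negligible error. All steps take polynomial time, and their total variation errors add. ∎

## D Proof of Theorem 2

**A score identity.** Let $\mathbb E_0$ denote expectation under $(A,Q)=(0,I)$, and let $E_{ij}$ be the matrix units. For $|\tau|\le1/4$, consider the following families in $\mathcal P_J$:
$$h=1:\quad A=\tau E_{ij},\ Q=I;\qquad\qquad h=0:\quad A=0,\ Q^{-1}=I-\tau(E_{ij}+E_{ji}).$$
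In both, the density $f_\tau$ of the complete trajectory is log-concave in $\tau$, with Fisher information $\mathcal I(\tau)\le CT$. From $f''_\tau/f_\tau=((\log f_\tau)')^2+(\log f_\tau)''$ we get $\|f''_\tau\|_{L^1}\le2\mathcal I(\tau)\le CT$.

At $\tau=0$ all entries of the trajectory are independent. The conditional expectation of the score given $(\Omega,x_\Omega)$ is therefore
$$U_\Omega=\sum_{t:\ (t+h,i),\,(t,j)\in\Omega}\big(x_{t+h,i}\,x_{t,j}-\mathbf 1\{h=0,\ i=j\}\big).$$
By Taylor's formula, every randomized function $\psi$ of the data with $|\psi|\le1$ satisfies
$$\big|\mathbb E_\tau\psi-\mathbb E_0\psi-\tau\,\mathbb E_0[\psi U_\Omega]\big|\le CT\tau^2 .$$

Let $Z$ be the output of a $\delta$-simulation of $\Omega'$, and let $|\varphi|\le1$. Apply the last bound to $\varphi(Z)$ and to $\varphi(\Omega',x_{\Omega'})$, with $\tau=\sqrt{\delta/T}$. This gives
$$\big|\mathbb E_0[\varphi(Z)U_\Omega]-\mathbb E_0[\varphi(\Omega',x_{\Omega'})U_{\Omega'}]\big|\le\frac{4\delta}\tau+CT\tau\le C\sqrt{\delta T}\le\frac1{20}.\tag{D.1}$$

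**Proof of (a).** Given the pattern, $U_\Omega$ is a centered Gaussian polynomial of degree two. Its variance lies between $N_\Omega(h,i,j)$ and $2N_\Omega(h,i,j)$. For such polynomials, hypercontractivity gives $\|U\|_{L^4}\le3\|U\|_{L^2}$, and hence $\|U\|_{L^1}\ge\|U\|_{L^2}/9$.

Take $\varphi=\mathrm{sign}\,U_{\Omega'}$ in (D.1). Then
$$\tfrac19\,\mathbb E\sqrt{N_{\Omega'}(h,i,j)}\le\mathbb E\sqrt{2N_\Omega(h,i,j)}+\tfrac1{20},$$
which is the claimed inequality. For a complete target of length $T'$, all counts at lags 0 and 1 are at least $T'-1$. This gives the bound on the length.

**Proof of (b).** Let $a,b\in\{\pm1\}^n$ be the sign vectors of the simulated second and first states. Let $y_t$ be the input states with missing entries set to zero, and put $S=\sum_{t<T}y_{t+1}y_t^\top$.

Apply (D.1) with $h=1$ and $\varphi=\mathrm{sign}(x_{2,i}x_{1,j})$. The target expectation equals $2/\pi$. Summing over $i,j$ gives
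$$\mathbb E_0\,a^\top Sb\ge n^2/2.\tag{D.2}$$

We now bound the left side over all sign vectors. Condition on the pattern, and let $s_t$ be the number of entries observed at time $t$. For fixed $a,b$, the terms $(a^\top y_{t+1})(b^\top y_t)$ with $t$ of a given parity are independent. Each has log moment generating function
$$-\tfrac12\log(1-\beta^2s_ts_{t+1})\le\beta^2s_ts_{t+1}\qquad\text{for }|\beta|\le\frac1{2\max_ts_t}.$$
The maximal inequality over the $4^n$ choices of $(a,b)$, applied to each parity, bounds the conditional expectation of $\max_{a,b}a^\top Sb$ by
$$C\Big(\sqrt{n\textstyle\sum_ts_ts_{t+1}}+n\max_ts_t\Big).$$
Moreover, $\mathbb E\sum_ts_ts_{t+1}\le p^2n^2T$.

We may assume $p^2T\le n$, since otherwise there is nothing to prove. For integers $k\ge\max(2,2epn)$,
$$\mathbb P\big(\max_ts_t\ge k\big)\le T(epn/k)^k\le e^2n^3\,2^{-k}.$$
Hence $\mathbb E\max_ts_t\le C(pn+\log 2n)$. Together with (D.2),
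$$\frac12\le C\Big(\sqrt{\frac{p^2T}n}+p+\frac{\log2n}n\Big).$$
For $p\le c$ and $n\ge C$, this forces $p^2T\ge cn$. ∎

## References

- Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.
- Bellec, P. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.
- Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802.
- Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.
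- Dalle, G. and De Castro, Y. (2022). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.
- Jalali, A. and Willett, R. (2018). Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes. arXiv:1802.09511.
- Leimkuhler, B. and Matthews, C. (2013). Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*.
- Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.
- Ruwanpathirana, A. K., Tyagi, H. and Wang, S. G. W. (2026). Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.
- Simchowitz, M., Mania, H., Tu, S., Jordan, M. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
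- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Tyagi, H. and Efimov, D. (2024). Learning linear dynamical systems under convex constraints. arXiv:2303.15121.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
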